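\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}
\allowdisplaybreaks

\begin{document}

\title{Large-Field Random Linear Streaming Codes in Multi-Hop Relay Networks: Exact Error Event, Error Exponent, and a Determinant Formula for Equal Packet Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the probability $p_e(\Delta)$ that a random linear streaming code misses a deadline $\Delta$ on a line of $L$ i.i.d.\ packet erasure links. The field is large, memory is unlimited, and the rate is below the capacity of every hop. Huang et al.\ (2025) expressed $p_e$ through truncated transition matrices whose size is exponential in $L$. Their analysis counts the equations that reach the destination. We show that this count can misjudge decodability, because a relay may itself lack equations, and we replace it by an exact min-cut rule. For arbitrary packet lengths we determine the error exponent. It is set by at most two hops, can depend on their order, and can be smaller than the exponent of every single hop. For a common packet length we prove three further results. First, $p_e(\Delta)$ is given without truncation by a finite sum of $L\times L$ determinants of single-hop probabilities, which takes polynomially many operations in $L$ and $\Delta$. Second, $p_e(\Delta)$ is asymptotic to $\Delta^{b-5/2}e^{-E\Delta}$ times a positive periodic factor, where $E$ is the exponent and $b$ is the number of worst hops. Third, on long lines whose delivery probabilities $q_l$ are bounded away from the code rate $\rho$, $p_e$ drops from one to zero near $\Delta=\sum_l q_l(1-q_l)/(q_l-\rho)^2$. For identical hops the drop has width of order $L^{2/3}$, and we identify its limiting shape.
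\end{abstract}

\begin{IEEEkeywords}
Random linear streaming codes, relay networks, information debt, error exponent, non-intersecting paths.
\end{IEEEkeywords}

\section{Introduction}

Interactive video and remote control need each message to arrive within a fixed time, and the round trip of a retransmission is often too long. Streaming codes meet such deadlines by forward error correction. Since most routes consist of several lossy links, it is natural to ask how often a streaming code misses its deadline on a line of relays, and how the answer depends on the individual hops.

\subsection{Streaming Codes for Adversarial Channels}

Much of the literature prescribes a family of erasure patterns and seeks the largest rate at which all of them can be corrected in time. This approach began with burst erasures on one link \cite{MS}. It has been carried over to two hops \cite{Fong} and to longer lines \cite{Dom}. Such results do not determine the error probability when erasures are random.

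\subsection{Point-to-point Streaming Codes for Stochastic Channels}

Su et al.\ \cite{Su1} computed the error probability of large-field random linear streaming codes (RLSCs) on one link. Their tool is the \emph{information debt} of Martinian \cite{Mar}, the number of equations that the receiver still lacks. With unlimited memory, the error probability has order $\Delta^{-3/2}$ times an exponential in the deadline $\Delta$ \cite{Su2}.

\subsection{Multi-hop Codes for Stochastic Channels}

For random linear network coding it is known that ranks are given by minimum cuts \cite{Ho,HKM}, and that innovative packets move along a line like customers in tandem queues \cite{Lun,Dik}. These works concern the decoding of a whole batch. Delay exponents of line networks are studied in \cite{OWL}. The growth of delay with the number of erasure links is studied in \cite{DPK}, where streams are sent with acknowledgments, and in \cite{CW}.

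The closest work is that of Huang et al.\ \cite{H}. Its main results, Theorems 1 and 2, express the error probability of RLSCs over $L$ hops through a Markov chain that tracks the source symbols detained at each node. The chain is truncated at levels $m_0,\dots,m_L$, and the formula inverts a matrix of order about $\prod_l m_l$. We know of no later analysis of this model.

\subsection{Challenges and Contributions}

There are two difficulties. First, a relay cannot pass on more independent equations than it holds. The debt in \cite{H} counts all equations received on the last hop, so it does not see this restriction. Section~\ref{sec:event} shows that the resulting decoding rule can err in both directions. Second, the correct state has $L$ unbounded coordinates, so a direct matrix computation is approximate and has exponential size.

We obtain the following results for large fields, unlimited memory, i.i.d.\ erasures and rates below capacity.
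\begin{itemize}
\item For arbitrary packet lengths, we characterize the error event exactly (Theorem~\ref{thm:event}) and find the error exponent (Theorem~\ref{thm:exp}).
\item For equal packet lengths and arbitrary erasure probabilities, we give the error probability as a finite sum of $L\times L$ determinants (Theorem~\ref{thm:det}). This removes both the truncation and the exponential cost.
\item For equal packet lengths, we find sharp asymptotics for long deadlines (Theorem~\ref{thm:sharp}). We also find the deadline needed on a long line with a fixed margin to capacity, with a limit law for identical hops (Theorem~\ref{thm:long}).
\end{itemize}

The determinant formula builds on the known connection between tandem queues, the Robinson--Schensted--Knuth (RSK) correspondence and non-colliding walks \cite{KOR,OC}. Extrema of non-colliding Brownian motions, and their locations, have been computed with determinants in \cite{RS,FW,BL}. What makes these methods applicable here is that the decoding delay has the law of the \emph{location} of such an extremum.

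Section~\ref{sec:model} gives the model. Sections~\ref{sec:event} and~\ref{sec:prob} treat the error event and its probability. Section~\ref{sec:asym} contains the asymptotic results, Section~\ref{sec:num} gives examples, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\textit{Notations:} For integers, $[a,b]=\{a,\dots,b\}$. We write $|\mathbf x|$ for the sum of the entries of a nonnegative vector and $x^+=\max(x,0)$. The binary divergence in nats is $D(\cdot\|\cdot)$. Convergence in distribution is written $\Rightarrow$, and $Z_L=O_P(c_L)$ means that $Z_L/c_L$ is tight. Rows and columns of $L\times L$ matrices are indexed by $[0,L-1]$.

\section{System Model and Definitions}\label{sec:model}

We use the model of \cite{H}. Node $0$ is the source, node $L$ is the destination, and hop $l\in[0,L-1]$ joins node $l$ to node $l+1$.

\textbf{Encoders:} In each slot $t\ge1$ the source obtains a message $\mathbf s(t)\in\mathbb F^K$. Every node stores all symbols that it has obtained. Within a slot the nodes transmit in the order $0,\dots,L-1$. Node $l$ sends a packet of $N_l$ linear combinations of its stored symbols, including those obtained in the current slot. All coefficients are independent and uniform on $\mathbb F\setminus\{0\}$.

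\textbf{Channels:} Let $\xi_l(t)=1$ if hop $l$ delivers its packet in slot $t$, and $\xi_l(t)=0$ otherwise. These variables are independent, with $\Pr(\xi_l(t)=1)=q_l$. We assume throughout that
\begin{equation}\label{eq:stable}
K/N_l<q_l<1\qquad\text{for all } l.
\end{equation}
Hop $l$ delivers $C_l(u,v)=N_l\sum_{t=u+1}^v\xi_l(t)$ symbols in slots $u+1,\dots,v$.

\textbf{Decodability:} By slot $T$ the destination has observed $\mathcal H(T)\,\mathbf s(1:T)$, where $\mathbf s(1:T)$ stacks the first $T$ messages and the matrix $\mathcal H(T)$ is known to it.

\begin{definition}
A source symbol is \emph{decodable at time $T$} if its unit vector lies in the row space of $\mathcal H(T)$. A message is decodable if all its symbols are. For an integer $\Delta\ge0$,
\[
p_e(\Delta)=\lim_{T\to\infty}\lim_{|\mathbb F|\to\infty}\frac1T\sum_{t=1}^T\Pr\big(\mathbf s(t)\text{ is not decodable at time }t+\Delta\big).
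\]
\end{definition}

For a fixed horizon and erasure pattern, the minors of $\mathcal H(T)$ are finitely many polynomials in the coefficients. Call the coefficients \emph{generic} if no minor vanishes unless it is the zero polynomial. By the Schwartz--Zippel lemma, this has probability tending to one as $|\mathbb F|\to\infty$. We may therefore assume generic coefficients.

\section{Characterization of the Error Event}\label{sec:event}

The rule in \cite[Prop.~1]{H} declares decoding when the number of equations received in the current round reaches the number of undecoded symbols that occur in them. This is appropriate when the last relay knows every source symbol that occurs in its memory. It fails in general.

\begin{example}\label{ex:counter}
Let $L=2$, $K=1$ and $N_0=N_1=2$.
\begin{itemize}
\item[(i)] Suppose that, up to time $4$, hop $0$ delivers only in slot $3$ and hop $1$ only in slots $3,4$. The destination has four equations in $\mathbf s(1:3)$, so the counting rule declares all three messages decoded. But the relay holds only two equations, so the rank is at most two.
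\item[(ii)] Suppose that, up to time $6$, hop $0$ delivers only in slots $1,5$ and hop $1$ only in slots $5,6$. The destination has four equations in five unknowns, so the counting rule declares nothing decoded. But these equations span the relay's three-dimensional space, which contains $\mathbf s(1)$.
\end{itemize}
\end{example}

The exact rule has two equivalent forms. One uses cuts, and the other uses one debt per hop.

\begin{definition}
A \emph{cut} at time $T$ is a sequence of integers $0\le v_0\le\dots\le v_L=T$. Its \emph{depth} is $n=T-v_0$ and its \emph{value} is $\sum_lC_l(v_l,v_{l+1})-Kn$. Let $Y_T(n)$ be the least value of a cut of depth $n$, and let $\tau_T$ be the smallest minimizer of $Y_T$ on $[0,T]$.
\end{definition}

\begin{definition}\label{def:debt}
The \emph{debt vector} $\mathbf I^u(t)=(I_0(t),\dots,I_{L-1}(t))$ started at time $u$ is zero at $t=u$. For $t>u$, put $d_{-1}(t)=K$ and, for $l=0,\dots,L-1$,
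\begin{equation}\label{eq:debt}
d_l(t)=\min\{I_l(t-1)+d_{l-1}(t),\,N_l\xi_l(t)\},\qquad
I_l(t)=I_l(t-1)+d_{l-1}(t)-d_l(t).
\end{equation}
\end{definition}

\begin{theorem}\label{thm:event}
Fix any packet lengths, any erasure pattern and generic coefficients. For $1\le t\le T$ the following are equivalent:
\begin{itemize}
\item[(a)] $\mathbf s(t)$ is decodable at time $T$;
\item[(b)] $\tau_T\le T-t$;
\item[(c)] $\mathbf I^0(T)=\mathbf I^t(T)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:event}. Condition (c) says that $\mathbf s(t)$ becomes decodable when the debts outstanding at time $t$ no longer affect the state. For one hop this means that the debt has reached zero, as in \cite{Su1}. For several hops the debts need not vanish.

From now on we number slots backwards from $T$, and we keep the name $\xi_l(j)$, $j\ge1$, for the reversed i.i.d.\ sequences. Put
\begin{equation}\label{eq:Y}
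X_l(n)=\sum_{j=1}^n\big(N_l\xi_l(j)-K\big),\qquad
Y(n)=\min_{0=n_L\le\dots\le n_0=n}\ \sum_{l=0}^{L-1}\big[X_l(n_l)-X_l(n_{l+1})\big].
\end{equation}
We still call $(n_l)$ a cut of depth $n$, and the sum its value. By \eqref{eq:stable} and the strong law of large numbers, $Y(n)\to\infty$ almost surely. Let $\tau$ be the smallest minimizer of $Y$ on $n\ge0$.

\begin{corollary}\label{cor:tau}
For any packet lengths, $\mathbf I^0(t)$ has a limiting law $\pi$, and
\begin{equation}\label{eq:tau}
p_e(\Delta)=\Pr(\tau>\Delta)=1-\sum_{|\mathbf x|\le N_{L-1}\Delta}\pi(\mathbf x)\,c_\Delta(\mathbf x).
\end{equation}
Here $c_\Delta(\mathbf x)$ is the probability that two copies of \eqref{eq:debt}, started from $\mathbf x$ and $\mathbf 0$ and driven by the same erasures, agree after $\Delta$ slots.
\end{corollary}

\textit{Proof:} The process $Y_T$ has the law of $Y$ restricted to $[0,T]$. Hence $\tau_T\Rightarrow\tau$, and (b) gives the first equality. The recursion \eqref{eq:debt} is monotone in its state, so $\mathbf I^0(t)$ increases stochastically. It is tight by \eqref{eq:total} below, so it converges in law. Now (c) gives the second equality. If the two copies agree, their total outputs on the last hop differ by $|\mathbf x|$, which forces $|\mathbf x|\le N_{L-1}\Delta$. \QEDA

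\section{Characterization of the Error Probability}\label{sec:prob}

In this section all packets have the same length $N$. We show that $p_e$ is then determined by single-hop quantities, and that $\pi$ need not be computed.

Let $X$ be the walk started at $0$ whose steps are $N-K$ with probability $q\in(K/N,1)$ and $-K$ otherwise. We parametrize it by the odds $a=q/(1-q)$, and write $a_l=q_l/(1-q_l)$. For integers $x$ define
\begin{align*}
\psi_a(x)&=\Pr\big(x+X(n)\ge0\text{ for all }n\ge0\big),\\
\chi_a^{\Delta}(x)&=\Pr\big(x+X(n)\ge1\text{ for }0\le n\le\Delta,\ \ x+X(n)\ge0\text{ for }n>\Delta\big).
\end{align*}
These are evaluated by the classical root method for ruin probabilities.

\begin{lemma}\label{lem:single}
The polynomial $qz^N-z^K+1-q$ has exactly $K$ roots $z_1,\dots,z_K$ in $|z|<1$. They are simple, and
\begin{equation}\label{eq:psi}
\sum_{x\ge0}\psi_a(x)u^x=\frac1{1-u}\prod_{i=1}^K\frac{1-z_i}{1-z_iu}.
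\end{equation}
For $x\le0$ we have $\chi_a^\Delta(x)=0$. For $x\ge1$ we have $\chi_a^0(x)=\psi_a(x)$ and, for $\Delta\ge1$,
\begin{equation}\label{eq:chi}
\chi_a^{\Delta}(x)=q\,\chi_a^{\Delta-1}(x+N-K)+(1-q)\,\chi_a^{\Delta-1}(x-K).
\end{equation}
In particular, $\psi_a(x)$ and $\chi_a^\Delta(x)$ are analytic in $a$.
\end{lemma}

The next lemma decouples the hops. Let $V=\prod_{i<j}(a_j-a_i)$.

\begin{lemma}\label{lem:det}
Suppose that $N_l=N$ for all $l$ and that the $q_l$ are distinct. For every real sequence $\beta(n)$,
\[
\Pr\big(Y(n)\ge\beta(n)\ \forall n\ge0\big)
=\frac1V\det\Big[a_l^k\Pr\big(Nk+X_l(n)\ge\beta(n)\ \forall n\ge0\big)\Big]_{l,k}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:det}. To allow repeated values of $q_l$, define for analytic functions $f_0,\dots,f_{L-1}$ of $a$
\begin{equation}\label{eq:calD}
\mathcal D\big(f_k\big)=\det\big[f_k[a_0,\dots,a_j]\big]_{j,k},
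\end{equation}
where $f[a_0,\dots,a_j]$ is the divided difference. This expression is continuous and symmetric in the $a_l$. It equals $V^{-1}\det[f_k(a_l)]_{l,k}$ when they are distinct, and $\det[f_k^{(j)}(a)/j!]_{j,k}$ when they all equal $a$.

\begin{theorem}\label{thm:det}
Suppose that $N_l=N$ for all $l$. For every $L\ge1$, every $\Delta\ge0$ and all $q_l\in(K/N,1)$,
\begin{equation}\label{eq:main}
p_e(\Delta)=1-\sum_{y=0}^{K\Delta}\Big[\mathcal D\big(a^k\psi_a(y+Nk)\big)-\mathcal D\big(a^k\chi_a^{\Delta}(y+Nk)\big)\Big].
\end{equation}
In particular, $p_e(\Delta)$ does not depend on the order of the hops.
\end{theorem}

\textit{Proof:} Let $\mathcal A_y$ be the event that $y+Y(n)\ge0$ for all $n$. Let $\mathcal A_y^\Delta\subset\mathcal A_y$ be the event that, in addition, $y+Y(n)\ge1$ for $n\le\Delta$. For distinct $q_l$, Lemma~\ref{lem:det} gives
\begin{equation}\label{eq:AB}
\Pr(\mathcal A_y)=\mathcal D\big(a^k\psi_a(y+Nk)\big),\qquad
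\Pr(\mathcal A_y^\Delta)=\mathcal D\big(a^k\chi_a^\Delta(y+Nk)\big).
\end{equation}
The probabilities of the same events up to a finite horizon $H$ are polynomials in the $q_l$. They differ from the left sides by at most $\sum_{n>H}\Pr(Y(n)\le0)$. This tends to zero locally uniformly in the $q_l$, by Hoeffding's inequality and a union bound over the $\binom{n+L-1}{L-1}$ cuts of depth $n$. So \eqref{eq:AB} extends by continuity to repeated $q_l$.

Finally, $\mathcal A_y\setminus\mathcal A_y^\Delta=\{\tau\le\Delta,\ Y(\tau)=-y\}$ and $-K\tau\le Y(\tau)\le0$. Sum over $y$ and use Corollary~\ref{cor:tau}. \QEDA

Fix $K$ and $N$, and suppose that the $K$ roots of each hop are known. Formula \eqref{eq:main} needs $\psi$ only at arguments up to $N(\Delta+L)$, followed by $\Delta$ steps of \eqref{eq:chi} per hop and $2(K\Delta+1)$ determinants. For distinct $q_l$ and $\Delta\ge1$ this takes $O(L\Delta^2+L^3\Delta)$ arithmetic operations. For repeated values one does the same with Taylor series truncated at order $L$, still at polynomial cost. The symmetry in the hops is a counterpart of the interchangeability of tandem queues \cite{Web}.

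\section{Long Deadlines and Long Lines}\label{sec:asym}

\subsection{Error Exponent for Arbitrary Packet Lengths}

Let
\[
g_l(\theta)=-\ln\Ex\, e^{-\theta X_l(1)}=-\ln\big(1-q_l+q_le^{-N_l\theta}\big)-K\theta .
\]
Its maximum over $\theta\ge0$ is $E_l=D(K/N_l\,\|\,q_l)$, the exponent of hop $l$ used alone.

\begin{theorem}\label{thm:exp}
For any packet lengths satisfying \eqref{eq:stable},
\begin{equation}\label{eq:E}
\lim_{\Delta\to\infty}-\frac1\Delta\ln p_e(\Delta)=E:=\max_{\theta_0\ge\theta_1\ge\dots\ge\theta_{L-1}\ge0}\ \min_l g_l(\theta_l)>0,
\end{equation}
and $p_e(\Delta)\le\sum_{n>\Delta}\binom{n+L-1}{L-1}e^{-nE}$ for every $\Delta$. The number $E$ is the smallest exponent among the networks formed by one or two of the hops, kept in their original order. If all $N_l$ are equal, then $E=\min_lE_l$.
\end{theorem}

The proof is in Appendix~\ref{app:exp}. The ordering of the $\theta_l$ reflects a failure that involves two hops. A long outage on an early hop creates a large debt, and a later hop with short packets repays it slowly. Section~\ref{sec:num} gives an example with $E<\min_lE_l$.

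\subsection{Sharp Asymptotics for Equal Packet Lengths}

\begin{theorem}\label{thm:sharp}
Fix a network with $N_l=N$ for all $l$. Let $\rho=K/N$ and $q_*=\min_lq_l$, and let $b$ be the number of hops with $q_l=q_*$. There is a strictly positive sequence $C_\Delta$, periodic with period $N/\gcd(K,N)$, such that
\[
p_e(\Delta)=\big(C_\Delta+o(1)\big)\,\Delta^{b-5/2}\,e^{-\Delta D(\rho\|q_*)}\qquad(\Delta\to\infty).
\]
\end{theorem}

Appendix~\ref{app:sharp} proves this and gives $C_\Delta$ as a convergent series. For $b=1$ the power of $\Delta$ is the single-link power found in \cite{Su2}. Each further worst hop costs a factor of order $\Delta$, whereas better hops change only the periodic factor.

\subsection{The Deadline Needed on a Long Line}

Let $\mathcal T$ be the point at which $\mathrm{Ai}_2(x)-x^2$ is maximal, where $\mathrm{Ai}_2$ is the stationary Airy$_2$ process. This point is almost surely unique and has a density \cite{MQR}. It is known as the limiting endpoint of a point-to-line directed polymer \cite{Joh}.

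\begin{theorem}\label{thm:long}
Fix $K$, a common packet length $N$ and $\varepsilon>0$, and put $\rho=K/N$. Let $L\to\infty$ with $\rho+\varepsilon\le q_l<1$ for all $l$, and define
\[
\Delta_L=\sum_{l=0}^{L-1}\frac{q_l(1-q_l)}{(q_l-\rho)^2}.
\]
\begin{itemize}
\item[(a)] We have $\tau=\Delta_L+O_P(L^{3/4})$. Thus $p_e(\Delta)\to0$ if $(\Delta-\Delta_L)/L^{3/4}\to+\infty$, and $p_e(\Delta)\to1$ if this ratio tends to $-\infty$.
\item[(b)] If all $q_l$ equal a fixed $q$, then $\Ex|\tau-\Delta_L|=O(L^{2/3})$ and, for every real $x$,
\[
p_e\big(\lfloor\Delta_L+xW_L\rfloor\big)\to\Pr(\mathcal T>x),\qquad
W_L=\frac{2\,[\rho(1-\rho)]^{1/3}\,[q(1-q)L]^{2/3}}{(q-\rho)^2}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:long}. Part (b) uses two published results on last-passage percolation, which are stated there.

\section{Numerical Examples}\label{sec:num}

The values below are evaluations of the theorems, not simulations.

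\subsection{Rate One Half}

Let $K=1$ and $N=2$. The root for hop $l$ is $z_l=1/a_l$, and $\psi_a(x)=1-a^{-x-1}$. Hence $a^k\psi_a(2k)$ is $1-1/a$ times a monic polynomial of degree $k$ in $a+1/a$. For $\Delta=0$ the second determinant in \eqref{eq:main} has a zero column, and the first reduces to a Vandermonde determinant. For every $L$ this gives
\[
p_e(0)=1-\prod_l(1-z_l)\prod_{i<j}(1-z_iz_j).
\]
For two identical hops, \eqref{eq:main} also gives $p_e(1)=p_e(0)-2(1-q)(1-z)^2(1-z^3)$. At $q=0.9$ we get $p_e(0)\approx0.2196$ and $p_e(1)\approx0.0618$. A long line of such hops has $\Delta_L=0.5625L$ and $W_L\approx1.58L^{2/3}$.

\subsection{Dependence on the First Packet Length}

Let $L=2$, $K=1$, $q_0=0.6$, $q_1=0.9$ and $N_1=2$. If $N_0=2$, then $E=D(0.5\|0.6)\approx0.020$. If $N_0=3$, the choice $\theta_0=\theta_1=0.3$ shows that $E>0.14$. The expression in \cite[Thms.~1 and~2]{H} involves the packet length of the last hop only, so it cannot be correct for both networks.

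\subsection{Dependence on the Order of the Hops}

Let $K=1$. Let hop A have $(N,q)=(10,0.5)$ and hop B have $(N,q)=(2,0.99)$. Their exponents are about $0.368$ and $1.61$, attained at $\theta\approx0.22$ and $\theta\approx2.30$. If B comes first, these maximizers are admissible in \eqref{eq:E}, and $E\approx0.368$. If A comes first, the optimum is at the crossing point $\theta\approx0.334$ of the two functions, and $E\approx0.324$.

\section{Conclusion}\label{sec:concl}

The decoding delay of a large-field RLSC on a line of erasure links has the law of the depth of the shallowest minimum cut. This gives the error exponent for all packet lengths. For equal lengths it also gives a finite determinant formula, sharp asymptotics in the deadline, and the deadline threshold of a long line. For unequal lengths, our exact expression \eqref{eq:tau} still contains the stationary law of a tandem queue, and we have not found a closed form or the polynomial prefactor. Finite fields and finite memory are also left open.

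\appendices

\section{Proof of Theorem~\ref{thm:event}}\label{app:event}

\textit{Ranks.} Let $J$ be a set of symbols of $\mathbf s(1:T)$, and let $J_v$ consist of those that arrive by time $v$. We claim that the columns of $\mathcal H(T)$ indexed by $J$ have rank
\begin{equation}\label{eq:rank}
\min_{0\le v_0\le\dots\le v_L=T}\Big\{|J_{v_0}|+\sum_lC_l(v_l,v_{l+1})\Big\}.
\end{equation}
This is the min-cut principle of network coding \cite{Ho,HKM}, and we include the proof for this case.

Form a layered graph. Layer $0$ is $J$, and layer $l+1$ consists of the symbols delivered on hop $l$ by time $T$. Join each vertex to all vertices of the next layer that have the same or a later time. Each edge carries its own coding coefficient. By the Cauchy--Binet formula, a minor is a signed sum over systems of vertex-disjoint paths from layer $0$ to layer $L$. Different systems give different monomials. So the generic rank is the largest number of disjoint paths. By Menger's theorem, it is the least size of a vertex set that meets all paths.

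Given $(v_l)$, take $J_{v_0}$ together with the symbols delivered on hop $l$ in slots $v_l+1,\dots,v_{l+1}$, for every $l$. A path avoiding this set has, by induction, a time greater than $v_l$ in layer $l$. This is impossible for $l=L$.

Conversely, let $Z$ meet all paths. Let $v_l+1$ be the earliest time of a vertex in layer $l$ that is reached from layer $0$ by a path avoiding $Z$. Put $v_l=T$ if there is no such vertex. Then $v_0\le\dots\le v_L=T$, and $Z$ contains the set associated with $(v_l)$. This proves \eqref{eq:rank}.

\textit{(a)$\Leftrightarrow$(b).} A symbol is decodable exactly when deleting its column lowers the rank. For the full set $J$, the expression in \eqref{eq:rank} is $KT$ plus the value of the cut. Deleting a symbol of $\mathbf s(t)$ lowers this expression by one if $v_0\ge t$ and leaves it unchanged otherwise. So the rank drops exactly when some minimizing cut has $v_0\ge t$. This is (b).

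\textit{(b)$\Leftrightarrow$(c).} For the recursion started at $u$, let $O_l(T)=\sum_{t'=u+1}^Td_l(t')$. Then $I_l=O_{l-1}-O_l$, and
\[
O_l(T)=\min\{O_{l-1}(T),\,O_l(T-1)+N_l\xi_l(T)\}=\min_{u\le v\le T}\{O_{l-1}(v)+C_l(v,T)\}.
\]
Iterating in $l$, with $O_{-1}(v)=K(v-u)$, gives
\begin{equation}\label{eq:total}
|\mathbf I^u(T)|=O_{-1}(T)-O_{L-1}(T)=-\min_{0\le n\le T-u}Y_T(n).
\end{equation}
Thus (b) holds exactly when $|\mathbf I^0(T)|=|\mathbf I^t(T)|$. In \eqref{eq:debt}, both $d_l(t)$ and $I_l(t)$ are nondecreasing in $I_l(t-1)+d_{l-1}(t)$. Hence $\mathbf I^0(T)\ge\mathbf I^t(T)$ coordinatewise, and equality of the sums is equality of the vectors. \QEDA

\section{Proofs of Lemmas~\ref{lem:single} and~\ref{lem:det}}\label{app:det}

\subsection{Proof of Lemma~\ref{lem:single}}

Let $P(z)=qz^N-z^K+1-q$. Since $Nq>K$, we have $qr^N+1-q<r^K$ for all $r<1$ close to $1$. Rouch\'e's theorem gives exactly $K$ roots in the open unit disc. A multiple root $z$ would satisfy $Nqz^N=Kz^K$ and $(1-K/N)z^K=1-q$. Then $|z|$ would also be a multiple root. Together with the root $1$, this contradicts Descartes' rule of signs. So the $z_i$ are simple and depend analytically on $q$.

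Let $\phi(x)$ be the coefficient of $u^x$ on the right of \eqref{eq:psi}, with $\phi(x)=0$ for $x<0$. Then $\phi(x)\to1$ as $x\to\infty$. If $S$ is the forward shift, then $(S-1)\prod_i(S-z_i)$ annihilates $(\phi(x))_{x\ge-K}$. This polynomial divides $P$, so
\[
\phi(x)=q\phi(x+N-K)+(1-q)\phi(x-K)\qquad(x\ge0).
\]
Hence $\phi(x+X(n))$, stopped when its argument becomes negative, is a bounded martingale. Since $X(n)\to\infty$, its limit is the indicator that the walk is never stopped. Therefore $\phi=\psi_a$. Conditioning on the first step gives \eqref{eq:chi}. \QEDA

\subsection{Proof of Lemma~\ref{lem:det}}

Write
\begin{equation}\label{eq:lambda}
Y(n)=N\lambda(n)-Kn,
\end{equation}
so that $\lambda(n)$ is the least number of delivered packets in a cut of depth $n$. Steps 1 and 2 recall the RSK description of $\lambda$; see \cite{KOR,OC}.

\textit{Step 1.} For $j=1,\dots,n$ in turn, list the hops $l$ with $\xi_l(j)=1$ in decreasing order. This produces a word. A subsequence $L-1,\dots,1,0$ of the word selects one delivered packet per hop, at reversed times $j_{L-1}\le\dots\le j_0$. It is therefore a path in the layered graph that has one vertex per packet. Apply the separator argument of Appendix~\ref{app:event}, with layer $0$ removed and $v_0$ fixed. It shows that $\lambda(n)$ is the largest number of disjoint subsequences of this kind.

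Row-insert the word, and let $\nu(n)=(\nu_1(n),\dots,\nu_L(n))$ be the shape of the tableau. By Greene's theorem \cite{Gre,Ful}, the total length of its first $m$ columns is the largest size of a union of $m$ strictly decreasing subsequences. This size is $mL$ exactly when $\nu_L(n)\ge m$. Hence $\lambda(n)=\nu_L(n)$.

\textit{Step 2.} Fix a horizon $H$. The dual RSK correspondence \cite{Knu,Ful} is a bijection from erasure patterns on $[1,H]$ to pairs of the following kind. The first member is a chain of shapes $\emptyset=\nu(0)\subseteq\dots\subseteq\nu(H)$ in which each row grows by at most one per step. The second is a semistandard tableau of shape $\nu(H)$ with entries in $[0,L-1]$. The letter $l$ occurs in it once for each delivery on hop $l$. Summing over tableaux, each chain has probability
\[
\prod_l(1-q_l)^H\,s_{\nu(H)}(a_0,\dots,a_{L-1})=\frac1V\det\big[(1-q_l)^Ha_l^{x_j(H)}\big]_{l,j},
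\]
where $s_\nu$ is the Schur polynomial and $x_j(n)=\nu_{L-j}(n)+j$.

\textit{Step 3.} Chains correspond to families of paths $x_0<\dots<x_{L-1}$ with steps in $\{0,1\}$ and $x_k(0)=k$. The lowest path is $\lambda$. So $Y\ge\beta$ on $[0,H]$ exactly when all paths stay in the region $\{(n,x):Nx-Kn\ge\beta(n)\}$. Let $\mathcal N(k,x)$ count single paths in this region from $(0,k)$ to $(H,x)$. Two such paths cannot change order without meeting. By the Lindstr\"om--Gessel--Viennot lemma \cite{GV}, the number of families with endpoints $x_0<\dots<x_{L-1}$ is $\det[\mathcal N(k,x_j)]_{j,k}$. Summing over endpoints with the Cauchy--Binet formula gives
\[
\Pr(Y\ge\beta\text{ on }[0,H])=\frac1V\det\Big[\sum_x(1-q_l)^Ha_l^x\,\mathcal N(k,x)\Big]_{l,k}.
\]
A Bernoulli$(q_l)$ path from $k$ to $x$ has probability $(1-q_l)^Ha_l^{x-k}$. So the $(l,k)$ entry is $a_l^k\Pr(Nk+X_l\ge\beta\text{ on }[0,H])$. Let $H\to\infty$. \QEDA

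\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

\textit{Structure of $E$.} Each $g_l$ is strictly concave, with $g_l(0)=0$, $g_l'(0)>0$ and $g_l(\theta)\to-\infty$. So the maximum in \eqref{eq:E} is attained and $0<E\le\min_lE_l$. For $0<e\le\min_lE_l$, the set $\{g_l\ge e\}$ is a real interval whose endpoints $\alpha_l(e)\le\beta_l(e)$ are continuous in $e$. A nonincreasing sequence can be chosen from these intervals exactly when
\begin{equation}\label{eq:pair}
\alpha_j(e)\le\beta_i(e)\qquad\text{for all }i<j.
\end{equation}
For sufficiency take $\theta_l=\max_{j\ge l}\alpha_j(e)$. This proves the statement about one or two hops. If all $N_l$ are equal, the hop with the least $q_l$ has the least $g_l(\theta)$ for every $\theta\ge0$. Taking all $\theta_l$ equal to its maximizer gives $E=\min_lE_l$.

\textit{Upper bound on $p_e$.} Suppose that $\tau=n$. Take an optimal cut of depth $n$ and put $Z_l=X_l(n_l)-X_l(n_{l+1})$. Replacing $n_0,\dots,n_j$ by $n_{j+1}$ gives a cut of value $\sum_{l>j}Z_l$. This value is at least $Y(\tau)$, so $Z_0+\dots+Z_j\le0$ for every $j$. For an optimal $(\theta_l)$ in \eqref{eq:E}, and with $\theta_L=0$, it follows that
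\[
\sum_l\theta_lZ_l=\sum_j(\theta_j-\theta_{j+1})(Z_0+\dots+Z_j)\le0.
\]
For a fixed cut, Markov's inequality bounds the probability of this event by
\[
\Ex\, e^{-\sum_l\theta_lZ_l}=e^{-\sum_l(n_l-n_{l+1})g_l(\theta_l)}\le e^{-nE}.
\]
Sum over the cuts and over $n>\Delta$.

\textit{Lower bound on $p_e$.} Tilting a step of $X_l$ by the density $e^{-\theta x+g_l(\theta)}$ gives it mean $g_l'(\theta)$. The divergence from the original law is $g_l(\theta)-\theta g_l'(\theta)$. Fix small $\delta,\epsilon>0$ and put $n=\lceil\Delta/(1-\epsilon)\rceil$. Define a law $\mathbb Q$ on the first $n$ slots as follows.
\begin{itemize}
\item If $E=E_i$ for some $i$, choose $\theta$ with $g_i'(\theta)=-\delta$, and tilt hop $i$ in all $n$ slots.
\item Otherwise $E<\min_lE_l$, and \eqref{eq:pair} is an equality at $e=E$ for some $i<j$. Call the common endpoint $\theta$. Then $g_i(\theta)=g_j(\theta)=E$ and $g_i'(\theta)<0<g_j'(\theta)$. Choose $s\in(0,1)$ with $sg_j'(\theta)+(1-s)g_i'(\theta)=-\delta$. Tilt hop $j$ in the first $\lfloor sn\rfloor$ slots and hop $i$ in the remaining ones.
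\end{itemize}
In both cases the divergence of $\mathbb Q$ from the original law is at most $n(E+\theta\delta)+O(1)$. The cut of depth $n$ that follows the tilted steps has mean value $-\delta n+O(1)$. The only steps with negative mean are the tilted steps of hop $i$.

Consider a cut of depth at most $\Delta$. If it uses no step of negative mean, its mean value is nonnegative. Otherwise, keep it up to the end of its segment on hop $i$, and continue on hop $i$ to depth $n$. This discards only steps of positive mean and adds at least $\epsilon n$ steps of mean $g_i'(\theta)$. In either case, for large $n$, some cut of depth $n$ has a mean value smaller by at least $cn$, where $c>0$ is fixed.

By Kolmogorov's inequality, with $\mathbb Q$-probability tending to one, all $L$ walks stay within $n^{2/3}$ of their means on $[0,n]$. All cut values are then within $2Ln^{2/3}$ of their means. So the event $\mathcal B=\{Y(n)<\min_{m\le\Delta}Y(m)\}$ has $\mathbb Q(\mathcal B)\to1$. It implies $\tau>\Delta$. The data-processing inequality gives
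\[
-\ln p_e(\Delta)\le-\ln\Pr(\mathcal B)\le\frac{n(E+\theta\delta)+O(1)}{\mathbb Q(\mathcal B)}.
\]
Divide by $\Delta$ and let $\Delta\to\infty$. Then let $\delta,\epsilon\to0$, noting that $\theta$ stays bounded. \QEDA

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Dividing $K$ and $N$ by their greatest common divisor does not change $\tau$, so assume that they are coprime. Let $X^\circ$ be the single-hop walk with $q=\rho$, which has mean zero. For $x,n\ge0$ let
\[
w_n(x)=\Pr\big(x+X^\circ(i)\ge1\text{ for }0\le i<n,\ \ x+X^\circ(n)=0\big).
\]
This vanishes unless $Kn\equiv x\pmod N$. We need a standard estimate from fluctuation theory.

\begin{lemma}\label{lem:w}
For each $u\in(0,1)$ there is $C$ with $w_n(x)\le Cu^{-x}n^{-3/2}$ for all $n,x\ge1$. For fixed $x\ge1$, $n^{3/2}w_n(x)$ tends to a limit $U(x)$ along $Kn\equiv x\pmod N$. The function $U$ has bounded increments and tends to infinity.
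\end{lemma}

\textit{Proof:} Put $Z=-X^\circ$. By time reversal, $w_n(x)=\Pr(Z(1),\dots,Z(n)>0,\ Z(n)=x)$. The Spitzer--Baxter identity \cite[Ch.~XVIII]{Fel} states that
\begin{equation}\label{eq:SB}
\sum_{n,x\ge0}w_n(x)t^nu^x=\exp\Big(\sum_{n,y\ge1}\varphi_y(n)t^nu^y\Big),\qquad\varphi_y(n)=\frac{\Pr(Z(n)=y)}n .
\end{equation}
By the de Moivre--Laplace theorem, $\varphi_y(n)=O(n^{-3/2})$ uniformly in $y$. Moreover, $n^{3/2}\varphi_y(n)\to\gamma:=(2\pi\rho(1-\rho))^{-1/2}$ along $Kn\equiv y$.

The norm $\|f\|=\sup_n(n+1)^{3/2}|f(n)|$ satisfies $\|f*g\|\le C_0\|f\|\|g\|$ for convolution. The sequence $\sum_yu^y\varphi_y$ has finite norm, and hence so does its convolution exponential. This gives the upper bound.

By \eqref{eq:SB}, the sequence $w_\cdot(x)$ is the finite sum
\[
\sum_{r=1}^x\frac1{r!}\sum_{y_1+\dots+y_r=x}\varphi_{y_1}*\dots*\varphi_{y_r}.
\]
Splitting each convolution at $n/2$ and using dominated convergence shows, by induction on $r$, that
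\[
n^{3/2}(\varphi_{y_1}*\dots*\varphi_{y_r})(n)\to\gamma\sum_i\prod_{j\ne i}\sum_m\varphi_{y_j}(m)
\]
along $Kn\equiv x$. Hence $U(x)=\gamma\sum_{x'=0}^{x-1}\bar w(x')$, where $\bar w(x')=\sum_nw_n(x')\le1$. The walk $X^\circ$ is unbounded below and its downward steps have size $K$. So it sets a new minimum at one of any $K$ consecutive negative levels, and the corresponding values of $\bar w$ sum to at least one. Thus $U(x)\to\infty$. \QEDA

\textit{Step 1: dependence on $a$.} By the symmetry in Theorem~\ref{thm:det}, we may assume $a_0\ge\dots\ge a_{L-1}=:a_*$. Put
\[
a_\rho=\frac\rho{1-\rho},\qquad\zeta(a)=\Big(\frac a{a_\rho}\Big)^\rho\frac{1+a_\rho}{1+a}=e^{-D(\rho\|q)},\qquad\eta(a)=\Big(\frac{a_\rho}a\Big)^{1/N}.
\]
For $a>a_\rho$, both $\zeta$ and $\eta$ lie in $(0,1)$, and $\zeta'/\zeta=(\rho-q)/a<0$. Write $\zeta_*=\zeta(a_*)$ and $\eta_*=\eta(a_*)$. An $n$-step path of $X$ ending at $-x$ has likelihood ratio $\zeta^n\eta^x$ with respect to $X^\circ$. Decomposing at the first visit to zero gives, for $x\ge0$,
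\begin{align}
\psi_a(x)&=\psi_a(x-1)+\psi_a(0)\,\eta^x\sum_{j\ge0}w_j(x)\zeta^j,\label{eq:dec1}\\
\chi_a^n(x)&=\psi_a(x-1)+\psi_a(0)\,\eta^x\sum_{j>n}w_j(x)\zeta^j.\label{eq:dec2}
\end{align}
Choose a bounded connected complex neighbourhood $\Omega$ of the segment from $a_*$ to $a_0$ on which $\psi_a(0)$, $\zeta$ and $\eta$ are analytic and bounded, with $|\zeta|,|\eta|\le\kappa<1$. By \eqref{eq:dec1} and \eqref{eq:dec2}, the functions $\psi_a(x)$ and $\chi_a^n(x)$ are analytic on $\Omega$ and bounded uniformly in $n$ and $x$. Uniformly on $\Omega$, we have $\chi_a^n(x)\to\psi_a(x-1)$ as $n\to\infty$. Also $\psi_a(x)$ converges uniformly as $x\to\infty$, and the limit is $1$ because it is $1$ for real $a$. By Cauchy's formula, these bounds and limits pass to divided differences.

\textit{Step 2: a rank-one difference.} For $n,y\ge1$, the event $\{\tau=n,\ Y(n)=-y\}$ is $\mathcal A_y^{n-1}\setminus\mathcal A_y^n$. Since $a\eta^N=a_\rho$, equation \eqref{eq:dec2} gives
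\[
a^k\chi_a^{n-1}(y+Nk)-a^k\chi_a^n(y+Nk)=h(a)\,v_k,
\]
where $h(a)=\psi_a(0)\zeta(a)^n\eta(a)^y$ and $v_k=a_\rho^kw_n(y+Nk)$. Let $A$ be the matrix in \eqref{eq:calD} for $f_k=a^k\chi_a^n(y+Nk)$, and let $A^{(j)}$ be $A$ with row $j$ replaced by $(v_k)_k$. By \eqref{eq:AB} and multilinearity,
\begin{equation}\label{eq:rankone}
\Pr(\tau=n,\ Y(n)=-y)=\sum_{j=0}^{L-1}h[a_0,\dots,a_j]\,\det A^{(j)}.
\end{equation}

The divided difference $h[a_0,\dots,a_j]$ is the sum of the residues of $h(a)/\prod_{i\le j}(a-a_i)$. The pole at $a_*$ has order $b$ for $j=L-1$ and smaller order for $j<L-1$. The other poles contribute exponentially less in $n$, since $\zeta$ is strictly decreasing. Leibniz' rule and Cauchy's estimates give
\[
|h[a_0,\dots,a_j]|\le Cn^{b-1}\zeta_*^n\kappa^y\qquad\text{for all }n,y\ge1.
\]
For fixed $y$, the quantity $n^{1-b}\zeta_*^{-n}h[a_0,\dots,a_j]$ tends to $0$ if $j<L-1$. For $j=L-1$ it tends to $(-1)^{L-1}c_*\eta_*^y$, where
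\[
c_*=\frac{\psi_{a_*}(0)\,\big((q_*-\rho)/a_*\big)^{b-1}}{(b-1)!\,\prod_{l:\,a_l>a_*}(a_l-a_*)}>0.
\]
Let $\Theta(y)$ be the matrix in \eqref{eq:calD} for $f_k=a^k\psi_a(y+Nk-1)$, with its last row replaced by $(a_\rho^kU(y+Nk))_k$. Along $Kn\equiv y\pmod N$, equation \eqref{eq:rankone} and Lemma~\ref{lem:w} yield
\[
n^{5/2-b}\zeta_*^{-n}\Pr(\tau=n,\ Y(n)=-y)\to c(y):=(-1)^{L-1}c_*\eta_*^y\det\Theta(y).
\]
Off this residue class the probability is zero. Taking $u\in(\kappa,1)$ in Lemma~\ref{lem:w}, the left side is at most a constant times $(\kappa/u)^y$. Dominated convergence gives
\begin{equation}\label{eq:local}
\Pr(\tau=n)=\big(B_n+o(1)\big)\,n^{b-5/2}\zeta_*^n,\qquad B_n=\sum_{y\ge1,\ y\equiv Kn\ (\mathrm{mod}\ N)}c(y).
\end{equation}

\textit{Step 3: positivity.} Each $c(y)$ is a limit of nonnegative numbers. As $y\to\infty$, we have $U(y+Nk)/U(y)\to1$. By Step 1, $\det\Theta(y)/U(y)$ therefore tends to the determinant whose rows are $(a^k[a_0,\dots,a_j])_k$ for $j\le L-2$ and $(a_\rho^k)_k$. As a function of $a_\rho$, this determinant is monic of degree $L-1$ with zeros $a_0,\dots,a_{L-2}$; repeated nodes follow by continuity. So it equals $\prod_{j\le L-2}(a_\rho-a_j)$, which has sign $(-1)^{L-1}$. Hence $c(y)>0$ for all large $y$, and every $B_n$ is positive.

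Summing \eqref{eq:local} over $n>\Delta$ proves the theorem, with $C_\Delta=\sum_{j\ge1}B_{\Delta+j}\zeta_*^j$. \QEDA

\section{Proof of Theorem~\ref{thm:long}}\label{app:long}

Let $\lambda$ be as in \eqref{eq:lambda}. For $|\sigma-\rho|\le\min(\varepsilon/3,\rho/2)$ define
\[
M(\sigma)=\max_{n\ge0}\{\sigma n-\lambda(n)\},\qquad F(\sigma)=\sum_l\frac{\sigma(1-q_l)}{q_l-\sigma}.
\]
Then $F'(\rho)=\Delta_L$ and $F''=O(L)$. Since $\tau$ attains $M(\rho)$, we have $M(\rho\pm h)\ge M(\rho)\pm h\tau$. For small $h>0$ it follows that
\begin{equation}\label{eq:convex}
|\tau-\Delta_L|\le O(Lh)+\frac1h\sum_{\sigma\in\{\rho-h,\,\rho,\,\rho+h\}}|M(\sigma)-F(\sigma)|.
\end{equation}

\subsection{A Stationary Comparison}

Let $A(n)$ be a sum of $n$ i.i.d.\ Bernoulli$(\sigma)$ variables, independent of the erasures. Put $\widetilde M(\sigma)=\max_n\{A(n)-\lambda(n)\}$. We recall the discrete Burke argument \cite{HB}, which identifies its law.

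Run \eqref{eq:debt} with all $N_l=1$ and with Bernoulli$(\sigma)$ inputs $d_{-1}(t)$. As in \eqref{eq:total}, the total debt $T$ slots after an empty start has the law of $\max_{n\le T}\{A(n)-\lambda(n)\}$. Let $\pi_l$ be the geometric law on $\{0,1,\dots\}$ with ratio $\sigma(1-q_l)/(q_l(1-\sigma))$. Suppose that $I_l(t-1)\sim\pi_l$ and that $d_{l-1}(t)$ is an independent Bernoulli$(\sigma)$ variable. Then $I_l(t)\sim\pi_l$ by detailed balance, and
\[
\Pr\big(I_l(t)=k,\ d_l(t)=1\big)=q_l\big[\sigma\pi_l(k)+(1-\sigma)\pi_l(k+1)\big]=\sigma\pi_l(k).
\]
So $d_l(t)$ is Bernoulli$(\sigma)$ and independent of $I_l(t)$. Applying this for $l=0,\dots,L-1$ in turn shows that $\bigotimes_l\pi_l$ is stationary. The state $\mathbf 0$ is reachable from every state and has a self-loop, so the chain converges to this law. Hence $\widetilde M(\sigma)$ is distributed as a sum of $L$ independent geometric variables, and
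\begin{equation}\label{eq:burke}
\Ex\widetilde M(\sigma)=F(\sigma),\qquad\operatorname{Var}\widetilde M(\sigma)=O(L).
\end{equation}

\subsection{Proof of Part (a)}

Let $c=\varepsilon^2/9$. By Hoeffding's inequality and a union bound over cuts, the probability that $\lambda(n)\le(\rho+2\varepsilon/3)n$ for some $n\ge CL$ is at most
\[
\sum_{n\ge CL}\binom{n+L-1}{L-1}e^{-2cn}\le e^{-cCL}(1-e^{-c})^{-L}.
\]
This tends to zero for a large constant $C$. Likewise, with probability tending to one, $A(n)<(\rho+2\varepsilon/3)n$ for all $n\ge CL$. Both maxima are then attained at some $n\le CL$, so
\[
|M(\sigma)-\widetilde M(\sigma)|\le\max_{n\le CL}|A(n)-\sigma n|.
\]
By Kolmogorov's inequality and \eqref{eq:burke}, $M(\sigma)-F(\sigma)=O_P(L^{1/2})$, with bounds that do not depend on $\sigma$. Take $h=L^{-1/4}$ in \eqref{eq:convex}. \QEDA

\subsection{Proof of Part (b)}

\textit{Last-passage representation.} Let $\lambda_j$ be defined like $\lambda$ for the last $j$ hops, with $\lambda_0=\infty$. Then $\lambda_j(0)=0$ for $j\ge1$, and
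\[
\lambda_j(n)=\min\{\lambda_j(n-1)+\xi_{L-j}(n),\ \lambda_{j-1}(n)\}.
\]
Let $R(m,j)$ be the first $n$ with $\lambda_j(n)\ge m$. It is the first delivery slot of hop $L-j$ at or after $\max\{R(m-1,j)+1,\,R(m,j-1)\}$. Therefore $\Gamma(m,j)=R(m,j)-m$, for $m,j\ge1$, satisfies
\[
\Gamma(m,j)=\max\{\Gamma(m-1,j),\,\Gamma(m,j-1)\}+\omega(m,j),
\]
with zero boundary values. By the strong Markov property, applied hop by hop, the $\omega(m,j)$ are i.i.d.\ with $\Pr(\omega=k)=q(1-q)^k$, $k\ge0$. So $\Gamma(m):=\Gamma(m,L)$ is a geometric last-passage time.

A maximizer of $\sigma n-\lambda(n)$ must immediately precede a jump of $\lambda$, so it has the form $R(m,L)-1$. Hence
\begin{equation}\label{eq:MG}
M(\sigma)=\max_{m\ge1}\{\sigma\Gamma(m)-(1-\sigma)(m-1)\}.
\end{equation}
For $\sigma=\rho$, this maximum is attained at $m^*=\lambda(\tau)+1=\rho\tau-M(\rho)+1$.

Put $\mu=(1-q)/q$ and $G(m)=\mu(m+L)+2\sqrt{mL\mu(1+\mu)}$. We use the following two results, in which $m/L$ stays in a compact subset of $(0,\infty)$.
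\begin{itemize}
\item[(F1)] \cite[Thm.~1.1 and Rem.~2]{BDMMZ} There are $c,\delta,x_0>0$ such that, for large $L$ and uniformly in $m$,
\[
\Pr\big(\Gamma(m)\le G(m)-xL^{1/3}\big)\le e^{-cx^3}\qquad(x_0\le x\le\delta L^{2/3}).
\]
\item[(F2)] \cite[Thm.~1.1]{DNV} Let $m=m_L$, and evaluate $G$, $G'$ and $G''$ at $m_L$. Define $t_L^3=2G'(1+G')/(G'')^2$ and $s_L^3=[G'(1+G')]^2/(-2G'')$. Then, uniformly on compact sets of $x$,
\[
s_L^{-1}\big(\Gamma(m_L+\lfloor t_Lx\rfloor)-G-G'\lfloor t_Lx\rfloor\big)\Rightarrow\mathrm{Ai}_2(x)-x^2 .
\]
\end{itemize}

\textit{Tightness.} The function $\sigma G(m)-(1-\sigma)m$ has maximum $F(\sigma)$, attained at
\[
m(\sigma)=\frac{L(1-q)\sigma^2}{(q-\sigma)^2}.
\]
Since $\Gamma\ge0$, (F1) gives $\Ex(G(m)-\Gamma(m))^+=O(L^{1/3})$. Taking $m=\lfloor m(\sigma)\rfloor$ in \eqref{eq:MG} yields $\Ex(F(\sigma)-M(\sigma))^+=O(L^{1/3})$, uniformly in $\sigma$. On the other hand, Jensen's inequality conditionally on the erasures gives $\Ex M(\sigma)\le\Ex\widetilde M(\sigma)=F(\sigma)$. Therefore
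\[
\Ex|M(\sigma)-F(\sigma)|\le2\,\Ex\big(F(\sigma)-M(\sigma)\big)^+=O(L^{1/3}).
\]
Now \eqref{eq:convex} with $h=L^{-1/3}$ gives $\Ex|\tau-\Delta_L|=O(L^{2/3})$.

\textit{The limit.} Put $m_L=\lfloor m(\rho)\rfloor$. Since $\rho\Delta_L-F(\rho)=m(\rho)$, we have
\begin{equation}\label{eq:mtau}
m^*-m_L=\rho(\tau-\Delta_L)+O_P(L^{1/3}).
\end{equation}
At $m_L$,
\[
G'=\frac{1-\rho}\rho+O(1/L),\qquad G''\sim-\frac{(q-\rho)^3}{2Lq(1-q)\rho^3}.
\]
So $t_L\sim\rho W_L$, and $s_L$ has order $L^{1/3}$. Replacing $G'$ by $(1-\rho)/\rho$ in the centering of (F2) changes the process by $o(1)$ on compact sets. By \eqref{eq:MG}, the modified process is maximal at $(m^*-m_L)/t_L$, and this sequence is tight by \eqref{eq:mtau}. The limit process is continuous and has the unique maximizer $\mathcal T$. The argmax theorem \cite[Thm.~3.2.2]{VW} then gives $(m^*-m_L)/t_L\Rightarrow\mathcal T$. By \eqref{eq:mtau}, $(\tau-\Delta_L)/W_L\Rightarrow\mathcal T$. Since $\mathcal T$ has no atoms, Corollary~\ref{cor:tau} completes the proof. \QEDA

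\end{document}
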